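# Optimal Competitive Recourse for Consistent Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Consistent Clustering*, clients enter and leave a metric space, and an online algorithm must keep a near-optimal set of centers while opening and closing as few centers as possible. This number, the *recourse*, is compared with the least recourse of an offline algorithm that is $\beta$-approximate in every round. For $k$-center, $k$-median and facility location with $n$ candidate centers and aspect ratio $\Delta$, Buchbinder, Levin and Yang gave $O(\beta)$-approximate algorithms with competitive ratio $O(\log n\cdot\log\Delta)$, and a lower bound of order $\min\{\log n,\log\Delta\}$. We close this gap with a deterministic polynomial-time algorithm of ratio $O(\min\{\log n,\log\Delta\})$. For $k$-clustering it uses $(1+\varepsilon)k$ centers, for any fixed $\varepsilon>0$, and it handles every $p$-norm of the connection cost. We also show that, unless $\mathrm P=\mathrm{NP}$, efficient algorithms for $k$-median cannot avoid additional centers. For $k$-center they can, at a loss polynomial in $k$.

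## 1 Introduction

*Clustering problems* ask for a few centers in a metric space that lie close to a given set of clients. When at most $k$ centers are allowed, one minimizes the $p$-norm of the distances from the clients to their nearest centers. The cases $p=1,2,\infty$ are *$k$-median*, *$k$-means* and *$k$-center*. In *facility location* the number of centers is free, but each center has an opening cost.

When the clients change over time, recomputing the solution from scratch may replace most of the centers in each round. This is expensive if a center is a warehouse, a replica of a database, or a label on which other systems depend. *Consistent clustering* [19] therefore also counts the *recourse*, the total number of centers opened and closed.

Most work bounds the recourse per client update. Such a bound grows with the length of the input even when one solution would have been good throughout. Buchbinder, Levin and Yang [6] proposed to compare the recourse with the least amount that the given input requires.

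**Online Problem 1 (Consistent Clustering).** *We are given a metric space $(V,d)$, a set $F\subseteq V$ of facilities at which centers may be opened, and a parameter $\beta\ge1$. In round $t$:*

1. *The adversary reveals the current multiset of clients $R_t$.*
2. *The algorithm chooses centers $S_t\subseteq F$ of cost $O(\beta)\cdot\mathrm{OPT}_t$, where $\mathrm{OPT}_t$ is the optimal cost for $R_t$.*
3. *The algorithm pays the recourse $|S_t\triangle S_{t-1}|$, where $S_0=\emptyset$.*

The benchmark $\mathrm{OPT}^\beta_{\rm rec}$ is the least total recourse of a sequence of solutions that costs at most $\beta\cdot\mathrm{OPT}_t$ in every round $t$.

**Example 1.** Consider $k$-center on $k$ distant towns of diameter $1$. In every round each town has two clients at distance at least $1/2$ from each other, and these clients move arbitrarily. One fixed center per town is always $4$-approximate, so $\mathrm{OPT}^4_{\rm rec}\le k$. A guarantee of constant recourse per update still allows the centers to change forever.

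**Competitive Recourse for Consistent Clustering.** Let $n=|F|$ and let $\Delta$ be the aspect ratio of the metric. For $k$-center, $k$-median and facility location, the algorithms of [6] have recourse $O(\log n\cdot\log\Delta)\cdot\mathrm{OPT}^\beta_{\rm rec}$. For the first two problems they open more than $k$ centers. The factor $\log n$ comes from maintaining a fractional solution, and the factor $\log\Delta$ from rounding it. The lower bound of [6] is only the *minimum* of the two logarithms, which leaves the following question.

**Question 1.** *What is the optimal competitive ratio for Consistent Clustering, and are the additional centers necessary?*

**Our Contribution and Techniques.** We show that, for fixed $\beta$ and $\varepsilon$, the optimal ratio is $\Theta(\min\{\log n,\log\Delta\})$. This holds for facility location with arbitrary opening costs, and for $k$-clustering in any $p$-norm with $(1+\varepsilon)k$ centers. Our algorithm is deterministic, while the lower bound applies to randomized algorithms. For $k$-median we prove that even $k+k^{0.99}$ centers do not suffice in polynomial time, unless $\mathrm P=\mathrm{NP}$. For $k$-center we give a polynomial-time competitive algorithm with at most $k$ centers.

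We use the two-step method that Fotakis, Piliouras and Skoulakis [13] developed for regret minimization in Dynamic $k$-Clustering. They run multiplicative weights on a fractional placement $y$, guided by dual multipliers of its connection cost. They then round $y$ *without looking at the clients*, so that the centers are good for every point of the metric at once. In their setting this is needed because the clients are not yet known. In ours, it means that centers have to change only when $y$ changes. Each step needs a new ingredient.

In the first step (Section 3), multiplicative weights alone loses a factor $\log n$. We add a small amount of mass next to badly served clients, and we measure progress by the mass near each offline center, discounted polynomially with distance. The logarithm of this quantity has range $O(\log\Delta)$, however many facilities there are. The same algorithm then satisfies both logarithmic bounds.

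In the second step (Section 4), we need a rounding whose recourse is within a constant factor of the $\ell_1$-movement of $y$. The rounding of [13] starts afresh in every round. The rounding of [6] keeps disjoint balls of large mass, but a ball may be replaced by a smaller one $\log\Delta$ times while $y$ hardly moves. We open a ball only where no nearby point, client or not, has a much smaller ball of almost unit mass. A much smaller ball can then appear inside it only after $y$ has moved there. It can still appear on the boundary. In that case we shrink the region reserved for the old ball the first time, and close its center the second time. Such closures account for at most half of all openings.

**Remark 1.** The rounding applies to any online sequence of fractional solutions, and its guarantee holds for each point separately. It can therefore be combined with other fractional algorithms and other objectives.

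**Related Work.** Consistent clustering was introduced by Lattanzi and Vassilvitskii [19]. Bounds on the absolute recourse are known for insertions [11], and under insertions and deletions for facility location [10], $k$-center [18, 12] and $k$-median [5]. They do not give a competitive ratio. The closest work is [6], which rounds the fractional solutions of the positive body chasing algorithm of [3].

Another line of work charges for the distance that centers travel and adds this to the connection cost. Christou, Skoulakis and Cevher [8] compare with static centers, and Coester, Huang and Mitzenmacher [9] with moving ones. In our problem the cost is constrained in every round, and every change costs one unit.

Several of our tools have earlier sources. Rounding through disjoint balls goes back to Lin and Vitter [20], and moving to a locally densest ball to Mettu and Plaxton [21]. The separation rule under which a new ball meets at most one old ball follows the $k$-center rounding of [6]. Adding mass at clients in proportion to their cost is a fractional form of adaptive sampling [2, 1]. The $\log n$ analysis of our fractional algorithm is the usual one for multiplicative updates with a uniform share [15, 3]. Our hardness proof turns an online algorithm into an offline one, as in [13]. The resulting offline problem is robust $k$-median [4], and we use a Ramsey argument in the style of Chekuri and Khanna [7].

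## 2 Preliminaries and Our Results

The metric is finite and scaled so that its smallest nonzero distance is $1$. Its largest distance is $\Delta$. We write $B(v,\rho)$ for the closed ball of radius $\rho$ around $v$. The connection cost of $S\subseteq F$ is
$$C_R(S)=\big\|(d(j,S))_{j\in R}\big\|_p ,$$
where $d(j,\emptyset)=\infty$ and $p\in[1,\infty]$ is fixed. Facility $i$ has an opening cost $f_i\ge0$, and $f(S)=\sum_{i\in S}f_i$.

In *$k$-clustering* all $f_i$ equal $1$, and the cost is $C_R(S)$. Both $\mathrm{OPT}_t$ and $\mathrm{OPT}^\beta_{\rm rec}$ refer to solutions with at most $k$ centers. In *facility location* $p=1$, and the cost is $f(S)+C_R(S)$. For a sequence $S=(S_1,\dots,S_T)$ let $\mathrm{Rec}(S)=\sum_t|S_t\triangle S_{t-1}|$, with $S_0=\emptyset$. The running times of our algorithms count arithmetic operations.

**Definition 1.** *An online algorithm is $c$-approximate if its solution costs at most $c\cdot\mathrm{OPT}_t$ in every round. It is $\alpha$-competitive if $\mathrm{Rec}(S)\le\alpha\cdot\mathrm{OPT}^\beta_{\rm rec}$ on every input, in expectation if it is randomized.*

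Our first result explains why additional centers are allowed.

**Theorem 1.** *Fix $c\ge1$ and $\mu>0$, and let $\beta=2$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for $k$-median that opens at most $k+k^{1-\mu}$ centers is both $c$-approximate and $\mathrm{poly}(|V|)$-competitive. This holds even when $\Delta=1$.*

In Section 4 we prove our main result. The parameter $\gamma$ trades approximation for recourse, and $\gamma=12$ gives the $O(\beta)$-approximation of Online Problem 1.

**Theorem 2.** *Let $\beta\ge1$, $\varepsilon\in(0,1]$ and $\gamma\ge12$. Algorithm 3 is deterministic, takes time polynomial in $|V|$, $|R_t|$ and $1/\varepsilon$ in round $t$, and satisfies*
$$\mathrm{Rec}(S)\le O\!\left(\frac{\log(2/\varepsilon)}{\varepsilon^2}\cdot\big(1+\min\{\log n,\ \log_\gamma\Delta\}\big)\right)\cdot\mathrm{OPT}^\beta_{\rm rec}.$$
*For $k$-clustering it opens at most $(1+\varepsilon)k$ centers and is $O(\beta\gamma\varepsilon^{-1/p})$-approximate. For facility location, with $\varepsilon=1$, it is $O(\beta\gamma)$-approximate.*

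A lower bound of this order is due to [6]. Appendix B proves the version we need.

**Theorem 3 (cf. [6]).** *Let $c,h\ge2$ be integers. There is a metric with $n=4^h$ and $\Delta\le(2c)^h$ on which every randomized $c$-approximate algorithm for $k$-clustering with $k=1$ has competitive ratio at least $(h-1)/4$, even if it may open two centers. The same bound holds for facility location with $n=(4c)^h$. Both statements hold for every $\beta\ge1$.*

Thus Theorem 2 is optimal up to a constant factor when $\beta$, $\varepsilon$ and $\gamma$ are fixed. For $k$-clustering, its dependence on $\gamma$ is optimal too. In Section 5 we remove the additional centers, which for $k$-center costs nothing in the order of the approximation.

**Theorem 4.** *There is a deterministic polynomial-time algorithm for $k$-clustering that opens at most $k$ centers, is $O(\beta k^{1/p})$-approximate, and has competitive ratio $O\big(k^2\log(2k)\cdot(1+\min\{\log n,\log\Delta\})\big)$. For $k$-center it is $O(\beta)$-approximate.*

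**Remark 2 (Budgets).** We treat all objectives together. In round $t$ we compute a value $A_t$ with $\mathrm{OPT}_t\le A_t\le O(1)\cdot\mathrm{OPT}_t$. Deterministic polynomial-time algorithms for this are known for facility location and $p=1$ [17], for every fixed finite $p$ [14], and for $p=\infty$ [16].

The *connection budget* is $D_t=\beta A_t$. The *opening budget* is $K_t=k$ for $k$-clustering and $K_t=\beta A_t$ for facility location. A set $X\subseteq F$ is *feasible* in round $t$ if $f(X)\le K_t$ and $C_{R_t}(X)\le D_t$. Every $\beta$-approximate solution is feasible, so it suffices to compete with all sequences of feasible sets.

## 3 Fractional Consistent Clustering

Fix $\delta\in(0,1/40]$ and $\gamma\ge12$. Let $\kappa=\delta^{-1/p}$, so that $\kappa=1$ for $p=\infty$. A fractional solution is a vector $y\in\mathbb R_{\ge0}^F$. We write $y(A)=\sum_{i\in A\cap F}y_i$ for the *mass* of $A\subseteq V$, and $f(y)=\sum_if_iy_i$.

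**Definition 2 (Fractional Connection Cost).** *For $j\in V$ let*
$$r_j(y)=\min\{\rho\ge0:\ y(B(j,\rho))\ge1\},$$
*with $r_j(y)=\infty$ if $y(F)<1$. The fractional connection cost of $y$ is $\mathrm{FC}_R(y)=\|(r_j(y))_{j\in R}\|_p$.*

In [13] a client pays its average distance to the nearest unit of mass. Here it pays the largest such distance.

**Online Problem 2 (Fractional Consistent Clustering).** *Initially $y^0=0$. In round $t$:*

1. *The adversary reveals $R_t$, $K_t$ and $D_t$, for which some feasible set exists.*
2. *The algorithm chooses $y^t$ with $f(y^t)\le(1+6\delta)K_t$ and $\mathrm{FC}_{R_t}(y^t)\le\kappa\gamma D_t$.*
3. *The algorithm pays $\|y^t-y^{t-1}\|_1$.*

Suppose that the current vector has $\mathrm{FC}_{R_t}(y)>\kappa\gamma D_t$. We define radii $r_j$ and a probability distribution $\pi$ on $R_t$ as follows.

- If $y(F)\ge1$, let $r_j=r_j(y)$. For finite $p$ let $\pi_j=r_j^p/\|r\|_p^p$. For $p=\infty$ let $\pi$ be concentrated on one client of largest radius.
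- If $y(F)<1$, let all $r_j=\gamma\Delta$, and let $\pi$ be concentrated on an arbitrary client.

In the first case, for finite $p$, we have $\pi_j=\lambda_jr_j/\|r\|_p$, where $\lambda_j=(r_j/\|r\|_p)^{p-1}$ is the dual multiplier used in [13]. This distribution points toward every feasible set at once.

**Lemma 1.** *Every client $j$ with $\pi_j>0$ satisfies $1\le r_j\le\gamma\Delta$ and $y(\{i:d(i,j)<r_j\})<1$. If $X$ is feasible in round $t$, then the clients with $d(j,X)\le r_j/\gamma$ have total probability at least $1-\delta$.*

---

**Algorithm 1: An algorithm for Fractional Consistent Clustering**

In round $t$, start from $y=y^{t-1}$.

1. Let $F_t=\{i\in F:f_i\le K_t\}$. Set $y_i=0$ for all $i\notin F_t$.
2. While one of the following steps applies, perform the first that does.
   - **Decay step**, if $f(y)>(1+6\delta)K_t$. Set $y_i\leftarrow(1-\delta f_i/K_t)\,y_i$ for all $i\in F_t$.
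   - **Growth step**, if $\mathrm{FC}_{R_t}(y)>\kappa\gamma D_t$. Compute $r$ and $\pi$. For each $j$ with $\pi_j>0$, define a vector $u^j$:
     - Let $U_j=\{i\in F_t:d(i,j)<r_j\}$. Set $u^j_i=y_i+\delta/n$ for $i\in U_j$, and $u^j_i=0$ otherwise.
     - If $F_t\cap B(j,r_j/\gamma)$ is nonempty, let $g_j$ be a cheapest facility in it, and add $\delta$ to $u^j_{g_j}$.

     Then set $y\leftarrow y+\delta\sum_j\pi_ju^j$.
3. Output $y^t=y$.

---

A decay step requires $f(y)>0$, so it occurs only if $K_t>0$. To analyze the algorithm, we measure how well $y$ represents each offline center.

**Definition 3 (Score).** *A score of range $L$ for a facility $x$ is a function $Q_x:\mathbb R^F_{\ge0}\to(0,\infty)$ with the following properties.*

- *(a) It is concave and nondecreasing, and it depends only on the coordinates $i$ with $f_i\le f_x$.*
- *(b) For some $q_x>0$, every vector $y$ reached by Algorithm 1 has $q_x\le Q_x(y)\le e^Lq_x$.*
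- *(c) In a growth step of round $t$, if $x\in F_t$, $\pi_j>0$ and $d(j,x)\le r_j/\gamma$, then $Q_x(y+\delta u^j)\ge(1+\delta)Q_x(y)$.*

We construct two scores. The first counts only the mass at $x$. The second also gives credit for mass near $x$, at facilities no more expensive than $x$.

**Lemma 2.** *Every facility has a score of range $L_1$ and a score of range $L_2$, where*
$$L_1=\ln\frac{2n}{\delta},\qquad L_2=\ln3+\frac{\ln(5/\delta)}{\ln(\gamma/6)}\cdot\ln(2\gamma^2\Delta).$$

The scores appear only in the analysis, so the algorithm obtains the better of the two bounds. The proofs for this section are in Appendix C.

**Theorem 5.** *Let $L=\min\{L_1,L_2\}$. Algorithm 1 performs $O(nL/\delta^2)$ steps per round, and its outputs meet the constraints of Online Problem 2. For every sequence $X=(X_1,\dots,X_T)$ of feasible sets,*
$$\sum_{t=1}^T\|y^t-y^{t-1}\|_1\le\frac{3L}{\delta}\cdot\mathrm{Rec}(X).$$

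## 4 An $O(\min\{\log n,\log\Delta\})$-Competitive Deterministic Algorithm

We now turn the vectors $y^t$ into sets of centers. The rounding never sees the clients or the budgets. Besides $r_v(y)$, it uses the radius for a slightly smaller mass,
$$r^-_v(y)=\min\{\rho\ge0:\ y(B(v,\rho))\ge1-\delta\}\ \le\ r_v(y).$$

The rounding maintains a set of *anchors*, which is initially empty. An anchor $a$ consists of a point $v_a$, radii $\rho_a\le z_a$, a counter $m_a$ and a center $s_a$. Its *core* is $B(v_a,\rho_a)$, and the mass there pays for the center. Its *zone* is $B(v_a,z_a)$, and the counter records the movement of $y$ there. Two anchors $a,b$ *conflict* if
$$d(v_a,v_b)\le z_a+z_b+\min\{\rho_a,\rho_b\}.$$
At any moment, $S$ denotes the set of centers of the current anchors.

---

**Algorithm 2: Deterministic rounding with low recourse**

In round $t$, given $y^t$:

1. For every anchor $a$, add $\sum_{i\in F\cap B(v_a,z_a)}|y_i^t-y_i^{t-1}|$ to $m_a$. Delete the anchors with $m_a\ge\delta$.
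2. While some $j\in V$ has $r_j(y^t)<\infty$ and $d(j,S)>21\,r_j(y^t)$:
   - (i) Choose $v\in V$ minimizing $d(j,v)+3r^-_v(y^t)$.
   - (ii) Create an anchor $b$ with $v_b=v$, $\rho_b=r^-_v(y^t)$, $z_b=2\rho_b$ and $m_b=0$. Let $s_b$ be a cheapest facility in its core.
   - (iii) Consider each older anchor $a$ that conflicts with $b$. If the zone of $a$ has not been shrunk before, shrink it by setting $z_a\leftarrow\rho_a$. Otherwise delete $a$.
3. Output $S_t=S$.

---

**Lemma 3 (Rounding Lemma).** *Let $y^0=0$ and let $y^1,\dots,y^T\in\mathbb R_{\ge0}^F$ be arbitrary. Algorithm 2 creates at most $2n$ anchors per round, and:*

1. *$d(j,S_t)\le21\,r_j(y^t)$ for every $j\in V$ and every $t$;*
2. *$f(S_t)\le f(y^t)/(1-2\delta)$ for every $t$;*
3. *$\mathrm{Rec}(S)\le\frac8\delta\sum_{t=1}^T\|y^t-y^{t-1}\|_1$.*

Lemma 3 is proved in Appendix D. The full algorithm composes the two steps.

---

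**Algorithm 3: A competitive algorithm for Consistent Clustering**

Set $\delta=\varepsilon/40$. In round $t$:

1. Compute the budgets $K_t$ and $D_t$ of Remark 2.
2. Obtain $y^t$ from Algorithm 1.
3. Pass $y^t$ to Algorithm 2 and use the centers $S_t$ that it returns.

---

*Proof of Theorem 2.* By item 2 of Lemma 3 and Theorem 5,
$$f(S_t)\le\frac{1+6\delta}{1-2\delta}K_t\le(1+9\delta)K_t\le(1+\varepsilon)K_t .$$
By item 1,
$$C_{R_t}(S_t)\le21\,\mathrm{FC}_{R_t}(y^t)\le21\gamma\,\delta^{-1/p}D_t .$$
With the budgets of Remark 2, these inequalities give the stated number of centers and approximation factors.

Let $X$ be a sequence of $\beta$-approximate solutions with $\mathrm{Rec}(X)=\mathrm{OPT}^\beta_{\rm rec}$. Its sets are feasible, so item 3 and Theorem 5 give
$$\mathrm{Rec}(S)\le\frac{24L}{\delta^2}\cdot\mathrm{OPT}^\beta_{\rm rec}.$$
Since $\gamma\ge12$, we have $\ln(\gamma/6)\ge\frac14\ln\gamma$. Hence
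$$L=O\big(\log(2/\varepsilon)\cdot(1+\min\{\log n,\log_\gamma\Delta\})\big).$$
The running time follows from the step counts in Theorem 5 and Lemma 3, together with $L\le L_1$. ∎

## 5 A Competitive Algorithm with at Most $k$ Centers

The rounding of [13] opens at most $k$ centers because each center owns so nearly a unit of mass that $k+1$ of them cannot fit. The same counting applies here.

*Proof of Theorem 4.* Run Algorithm 3 with $\gamma=12$ and $\varepsilon=1/(k+1)$. Then $|S_t|\le(1+\varepsilon)k<k+1$, so $|S_t|\le k$. The remaining bounds are those of Theorem 2. ∎

Some polynomial dependence on $k$ is necessary for deterministic algorithms. On the uniform metric with $k+1$ points, all of them facilities, a single client forces a center at its own position. The problem then contains paging, whose deterministic competitive ratio is $k$ [22]. By Theorem 1, the approximation factor of Theorem 4 cannot be made constant for $k$-median unless $\mathrm P=\mathrm{NP}$.

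## 6 Conclusion

The optimal competitive ratio for Consistent Clustering is $\Theta(\min\{\log n,\log\Delta\})$, both for facility location and for $k$-clustering with a constant fraction of additional centers. It is attained by a multiplicative update with two analyses, followed by a client-oblivious rounding that loses only a constant factor in recourse.

We have not optimized the approximation constants, which are larger than those of [6]. We also have not determined the best dependence on $\varepsilon$. In particular, for $k$-center with at most $k$ centers, the dependence of the deterministic ratio on $k$ lies between $k$ and $k^2\log k$.

# Appendix

## A Proof of Theorem 1

We use the following theorem of Zuckerman [23], applied to the complement graph. For every $\nu>0$, it is NP-hard to approximate the maximum independent set of an $N$-vertex graph within a factor $N^{1-\nu}$.

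**Claim 1.** *Let $c\ge2$ and $s\ge1$ be integers. In a graph with at least $s^{c-1}$ vertices and no clique of size $c$, an independent set of size $s$ can be found in polynomial time.*

*Proof.* We use induction on $c$. For $c=2$ the graph has no edges. Let $c>2$. If some vertex has at least $s^{c-2}$ neighbors, recurse on its neighborhood, which has no clique of size $c-1$. Otherwise, repeatedly select a vertex and remove it together with its neighbors. Each selection removes at most $s^{c-2}$ vertices, so at least $s$ vertices are selected. ∎

Suppose that an algorithm as in Theorem 1 exists. We may assume that $c\ge2$ is an integer and that $\mu<1$. Given a graph $G$ on $N$ vertices, let $h=\lceil2N^{1-\mu}\rceil$ and $k=N-h$. We may assume that $N$ is large enough for $k\ge c$.

Let $F$ be the vertex set of $G$, let $V=F\cup\{o\}$ for a new point $o$, and let all nonzero distances be $1$. A *pass* has one round for each clique $W$ of size $c$, with client set $W\cup\{o\}$. In such a round a nonempty set $S\subseteq F$ costs $1+|W\setminus S|$, and $\mathrm{OPT}_t=1$.

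Suppose that $G$ has an independent set $I$ of size $h$. Then $F\setminus I$ has $k$ centers and costs at most $2$ in every round. Thus $\mathrm{OPT}^2_{\rm rec}\le N$ for any number of passes, and the algorithm's recourse is at most some integer $Z=\mathrm{poly}(N)$.

Run $Z+1$ passes, which takes polynomial time. During one of them the algorithm's set $S$ does not change. Since $S$ costs at most $c$ throughout this pass, $F\setminus S$ contains no clique of size $c$. (If $G$ has no such clique at all, take $S=\emptyset$.) Moreover,
$$|F\setminus S|\ge h-k^{1-\mu}\ge N^{1-\mu}.$$
Claim 1 now gives an independent set of size $s=\lfloor N^{(1-\mu)/(c-1)}\rfloor$.

On an arbitrary graph we run the same procedure. If some pass leaves $S$ unchanged, we obtain an independent set of size $s$. Otherwise $G$ has no independent set of size $h$, and we output one vertex. The approximation ratio is at most $\max\{N/s,h\}=O(N^{1-\nu})$, where $\nu=\min\{\mu,(1-\mu)/(c-1)\}>0$. Hence $\mathrm P=\mathrm{NP}$. ∎

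## B Proof of Theorem 3

Let $M=2c$. Let $m=2$ for $k$-clustering and $m=2c$ for facility location. Take the complete $2m$-ary tree of height $h$, with edge lengths such that a node of height $\ell\ge1$ is at distance $M^{\ell-1}$ from the leaves below it. Every other leaf is then at distance at least $M^\ell$ from that node. The points are the nodes and the facilities are the leaves. Thus $n=(2m)^h$ and $\Delta=2M^{h-1}\le M^h$. For facility location, every leaf has opening cost $\phi=M^{h-1}$.

The input consists of independent phases. In each phase we draw a uniformly random leaf $x$, with ancestor $v_\ell$ at height $\ell$. The phase has one round for each $\ell=h,h-1,\dots,1$. In that round we place one client at $v_\ell$ for $k$-clustering, and $M^{h-\ell}$ clients at $v_\ell$ for facility location.

The solution $\{x\}$ is optimal throughout the phase. Its cost is $M^{\ell-1}$ in the first case and $2\phi$ in the second. Hence $\mathrm{OPT}_{\rm rec}^\beta$ is at most $2$ per phase.

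A solution with no center below $v_\ell$ costs at least $M^\ell$ in the first case and at least $\phi+M\phi$ in the second. Both values exceed $c\cdot\mathrm{OPT}_t$, so the algorithm needs a center below $v_\ell$. It also has at most $m$ centers. For facility location, this is because its cost is at most $2c\phi$.

For $\ell\ge2$, given the past, $v_{\ell-1}$ is uniform among the $2m$ children of $v_\ell$. With probability at least $1/2$ the algorithm has no center below it and must open one. Its expected recourse is therefore at least $(h-1)/2$ per phase. By averaging, some fixed input gives the ratio $(h-1)/4$. ∎

## C Omitted Proofs of Section 3

### C.1 Proof of Lemma 1

The hypothesis $\mathrm{FC}_{R_t}(y)>\kappa\gamma D_t$ implies that $R_t$ is nonempty, so $X$ is nonempty too. If $y(F)<1$, every set has mass less than $1$, and $d(j,X)\le\Delta=r_j/\gamma$. All claims follow in this case.

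Let $y(F)\ge1$. A client with $\pi_j>0$ has $r_j>0$. Since $r_j$ is a distance in the metric, $1\le r_j\le\Delta$. The open ball of radius $r_j$ has mass less than $1$, by the minimality of $r_j$.

For $p=\infty$, the chosen client satisfies $r_j>\gamma D_t\ge\gamma\,d(j,X)$. For finite $p$, let $J$ be the set of clients with $d(j,X)>r_j/\gamma$. Then
$$\sum_{j\in J}r_j^p\le\gamma^p\sum_{j\in R_t}d(j,X)^p\le(\gamma D_t)^p<\delta\,\|r\|_p^p ,$$
where the last step uses $\|r\|_p>\delta^{-1/p}\gamma D_t$. Hence $\sum_{j\in J}\pi_j<\delta$. ∎

### C.2 Proof of Lemma 2

Lemma 1 gives $y(U_j)<1$. Also, $g_j\in U_j$ whenever $g_j$ exists. Therefore
$$u^j\text{ is supported on }U_j\quad\text{and}\quad\|u^j\|_1\le1+2\delta. \tag{1}$$
In particular, a coordinate of $y$ increases only while it is below $1$, and then by at most $\delta(1+2\delta)$. So $y_i+\delta/n\le2$ for all $i$ at all times.

**The first score.** Let $Q_x(y)=y_x+\delta/n$. Property (a) is immediate. Property (b) holds with $q_x=\delta/n$ and range $L_1$. Under the hypothesis of (c) we have $x\in U_j$, so $u^j_x\ge Q_x(y)$. This proves (c).

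**The second score.** Let
$$\theta=\frac{\ln(5/\delta)}{\ln(\gamma/6)},\qquad w(s)=(s+1/\gamma)^{-\theta}.$$
Call a vector $\xi\in\mathbb R^F$ *admissible for $y$* if $0\le\xi\le y$, $\xi(F)\le2$, and $\xi_i=0$ whenever $f_i>f_x$. Define
$$Q_x(y)=w(\gamma\Delta)+\max\Big\{\sum_{i\in F}\xi_i\,w(d(i,x))\ :\ \xi\text{ admissible for }y\Big\}.$$

*Property (a).* A convex combination of admissible vectors is admissible for the same combination of the vectors $y$, so $Q_x$ is concave. The other two conditions are clear from the definition.

*Property (b).* We have
$$(2\gamma\Delta)^{-\theta}\le w(\gamma\Delta)\le Q_x(y)\le3w(0)=3\gamma^\theta .$$
The ratio of the two extremes is $e^{L_2}$.

*Property (c).* Write $r=r_j$, $U=U_j$ and $\omega=(r/2)^{-\theta}$. The facility $x$ lies in $F_t\cap B(j,r/\gamma)$. Hence $g=g_j$ exists, $f_g\le f_x$, and $d(g,x)\le2r/\gamma$. Since $r\ge1$,
$$\delta\,w(d(g,x))\ge\delta\,(3r/\gamma)^{-\theta}=\delta\,(\gamma/6)^\theta\,\omega=5\omega. \tag{2}$$

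A facility $i\notin U$ with $y_i>0$ belongs to $F_t$, so $d(i,j)\ge r$. Thus $d(i,x)\ge r-r/\gamma\ge r/2$, and $w(d(i,x))\le\omega$. We also have $w(\gamma\Delta)\le\omega$, because $r\le\gamma\Delta$. Let $\xi$ attain the maximum for $y$, and put $I=\sum_{i\in U}\xi_iw(d(i,x))$. Since $\xi(F)\le2$,
$$Q_x(y)\le I+3\omega. \tag{3}$$

Obtain $\xi'$ from $\xi$ by multiplying the coordinates in $U$ by $1+\delta$ and then adding $\delta^2$ at $g$. Then $\xi'\le y+\delta u^j$, and $\xi'_i=0$ whenever $f_i>f_x$. Since $\xi(U)\le y(U)<1$, we have $\xi'(U)\le2$ and $\xi'(F)\le2+2\delta$. We can therefore make $\xi'$ admissible for $y+\delta u^j$ by removing mass at most $2\delta$ from outside $U$. This loses value at most $2\delta\omega$. By (2) and (3),
$$\begin{aligned}
Q_x(y+\delta u^j)&\ge Q_x(y)+\delta I+\delta^2w(d(g,x))-2\delta\omega\\
&\ge Q_x(y)+\delta(I+3\omega)\\
&\ge(1+\delta)\,Q_x(y).
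\end{aligned}$$
This proves (c). ∎

### C.3 Proof of Theorem 5

Take scores of range $L$ from Lemma 2. During round $t$ we use the potential
$$\Phi=\sum_{x\in X_t}\ln\frac{e^Lq_x}{Q_x(y)}.$$
By (b), each term lies in $[0,L]$. Initially $X_0=\emptyset$ and $\Phi=0$. We bound the effect of each event.

*Start of a round.* Replacing $X_{t-1}$ by $X_t$ increases $\Phi$ by at most $L\,|X_t\setminus X_{t-1}|$. Every $x\in X_t$ has $f_x\le K_t$, so $X_t\subseteq F_t$. By (a), zeroing the coordinates outside $F_t$ does not change $\Phi$.

*Decay step.* Fix $x\in X_t$ and let $\sigma=1-\delta f_x/K_t$. Every coordinate on which $Q_x$ depends is multiplied by at least $\sigma$. By monotonicity, concavity and $Q_x(0)>0$, the new score is at least $Q_x(\sigma y)\ge\sigma Q_x(y)$. We have $-\ln(1-s)\le(1+\delta)s$ for $0\le s\le\delta$. Hence $\Phi$ increases by at most
$$(1+\delta)\,\delta\,f(X_t)/K_t\le\delta(1+\delta).$$
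The step removes mass $\delta f(y)/K_t>\delta(1+6\delta)$.

*Growth step.* Assign each client $j$ with $\pi_j>0$ and $d(j,X_t)\le r_j/\gamma$ to a nearest center of $X_t$. Let $P_x$ be the total probability of the clients assigned to $x$. Lemma 1 gives $\sum_xP_x\ge1-\delta$.

The new vector is the convex combination $\sum_j\pi_j(y+\delta u^j)$. By (a) and (c), its score at $x$ is at least $(1+\delta P_x)Q_x(y)$. Hence $\Phi$ decreases by at least
$$\sum_{x\in X_t}\ln(1+\delta P_x)\ge\delta\Big(1-\frac\delta2\Big)(1-\delta)\ge\delta\Big(1-\frac{3\delta}2\Big).$$
By (1), the step adds mass at most $\delta(1+2\delta)$.

*Summing up.* Consider a finite stretch of the execution that starts with potential $\Phi_0$ and total mass $Y_0$. Suppose that it contains $G$ growth steps and $H$ decay steps, and that the sequence $X$ opens $N$ centers during it. The mass stays nonnegative, so
$$\delta(1+6\delta)H\le Y_0+\delta(1+2\delta)G. \tag{4}$$
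For $\delta\le1/40$ we have $(1+\delta)(1+2\delta)\le(1+6\delta)(1-5\delta/2)$. Thus (4) gives
$$\delta(1+\delta)H\le Y_0+\delta(1-5\delta/2)\,G .$$
The potential stays nonnegative too, so
$$0\le\Phi_0+LN+\delta(1+\delta)H-\delta(1-3\delta/2)\,G\le\Phi_0+Y_0+LN-\delta^2G. \tag{5}$$

First apply (5) to any initial part of the loop in one round. There $N=0$, $\Phi_0\le nL$ and $Y_0\le2n$. Hence $G\le n(L+2)/\delta^2$, and (4) gives $H\le G+2n/\delta$. Since $L\ge1$, the loop ends after $O(nL/\delta^2)$ steps. When it ends, both constraints of Online Problem 2 hold.

Now apply (5) to the whole execution, where $\Phi_0=Y_0=0$ and $N\le\mathrm{Rec}(X)$. We get $G\le L\,\mathrm{Rec}(X)/\delta^2$, so the total mass added is at most $(1+2\delta)L\,\mathrm{Rec}(X)/\delta$. The total mass removed is no larger. The $\ell_1$-movement is at most the sum of the two, which is at most $3L\,\mathrm{Rec}(X)/\delta$. ∎

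## D Omitted Proof of Section 4

### D.1 Proof of Lemma 3

**Claim 2.** *Let $a$ be an anchor present at some moment after Step 1 of round $t$, and let $\tau\le t$ be the round in which it was created. Then:*

- *(i) $|y^t(A)-y^\tau(A)|<\delta$ for every subset $A$ of its current zone;*
- *(ii) $r^-_u(y^\tau)\ge\rho_a/3$ for every point $u$ of its current zone.*

*Proof.* Zones never grow. So all movement in $A$ since round $\tau$ has been added to $m_a$, and $m_a<\delta$. This proves (i).

Let $j$ be the point that caused the creation of $a$. By the choice of $v_a$,
$$d(j,v_a)+3\rho_a\le d(j,u)+3r_u^-(y^\tau)\le d(j,v_a)+2\rho_a+3r_u^-(y^\tau).$$
This proves (ii). ∎

**Claim 3.** *Suppose that no two anchors conflict at the start of an iteration of Step 2. Then at most one older anchor conflicts with the new anchor, and no two anchors conflict at the end of the iteration.*

*Proof.* Let $j$ be the point chosen in this iteration, let $r=r_j(y^t)$, and let $b$ be the new anchor. The point $j$ is itself a candidate for $v_b$, so
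$$d(j,v_b)+3\rho_b\le3r. \tag{6}$$

Let $a$ be an older anchor that conflicts with $b$. Then $d(v_a,v_b)\le z_a+3\rho_b$, and (6) gives
$$d(j,v_a)\le z_a+3r. \tag{7}$$
By the loop condition, $21r<d(j,s_a)\le d(j,v_a)+\rho_a\le3\rho_a+3r$. Therefore
$$\rho_a>6r. \tag{8}$$

If a second older anchor $a'$ also conflicted with $b$, then (7) and (8) would give
$$d(v_a,v_{a'})\le z_a+z_{a'}+6r<z_a+z_{a'}+\min\{\rho_a,\rho_{a'}\}.$$
So $a$ and $a'$ would conflict with each other, contrary to the hypothesis. This proves the first statement.

Neither deleting an anchor nor shrinking a zone creates a conflict. It remains to show that, if the zone of $a$ is shrunk, its conflict with $b$ disappears. In this case the zone before shrinking is $B(v_a,2\rho_a)$.

We claim that $B(j,r)$ is not contained in this zone. Suppose that it is, and let $\tau$ be the round in which $a$ was created. Claim 2(ii) and (8) give $r_j^-(y^\tau)\ge\rho_a/3>r$, so $y^\tau(B(j,r))<1-\delta$. But $y^t(B(j,r))\ge1$, which contradicts Claim 2(i).

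It follows that $d(j,v_a)>2\rho_a-r$. By (6) and (8),
$$d(v_a,v_b)\ge d(j,v_a)-d(j,v_b)>2\rho_a-4r+3\rho_b\ge\rho_a+3\rho_b .$$
After shrinking, $z_a=\rho_a$ and $z_b=2\rho_b$. The right-hand side is then at least $z_a+z_b+\min\{\rho_a,\rho_b\}$, so $a$ and $b$ no longer conflict. ∎

By induction, no two anchors conflict between iterations. In particular, their zones are pairwise disjoint, and so are their cores. By Claim 2(i), after Step 1 of round $t$ every core has $y^t$-mass at least $1-2\delta$. Each core thus contains a facility, and there are at most $n$ anchors.

*Termination and item 1.* Give an anchor two credits if its zone has not been shrunk, and one credit otherwise. An iteration adds two credits for the new anchor and, by Claim 3, removes at most one. So each iteration increases the total by at least one. Between iterations the total is at most $2n$, so a round has at most $2n$ iterations. Item 1 is the stopping condition of the loop.

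*Item 2.* The center $s_a$ is a cheapest facility in the core of $a$. Hence
$$(1-2\delta)\,f_{s_a}\le\sum_{i\in F\cap B(v_a,\rho_a)}f_i\,y_i^t .$$
Summing over the disjoint cores proves item 2.

*Item 3.* Let $E=\sum_t\|y^t-y^{t-1}\|_1$. The zones are disjoint whenever Step 1 is executed, so the increments of all counters sum to at most $E$. Step 1 therefore deletes at most $E/\delta$ anchors over the whole execution, and each deletion removes at most two credits.

The number of anchors at the end is at most $y^T(F)/(1-2\delta)\le E/\delta$, because $y^0=0$. They hold at most $2E/\delta$ credits. Since each iteration increases the total by at least one, at most $4E/\delta$ anchors are ever created. Each anchor causes at most one opening and one closing, so $\mathrm{Rec}(S)\le8E/\delta$. ∎
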